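# Means that Commute with Composition on Lie Groups and Homogeneous Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Call a mean on a connected Lie group *stable* if the mean of a composition of independent random transformations is the composition of their means, and *consistent* if it also commutes with inversion. We consider means of laws concentrated near the identity that are weakly continuous and Lipschitz in total variation. Continuity suffices when the domain is defined by an exponential moment. No metric or variational principle is assumed.

We prove that, modulo the hypercenter, every stable mean is an ordinary average in a finite-dimensional associative algebra, divided by a central factor. When the Lie algebra has no center, this describes all stable means. A consistent mean then exists exactly when the bracket obeys the vector triple product formula with coefficients in the centroid, and it is unique. We also settle the existence problem for perfect and for reductive groups. In particular, the rigid motions of $\mathbb R^n$ have a stable mean if and only if $n\le3$, and for $n=3$ the only one is the normalized average of dual quaternions. On a group that is not nilpotent, no Riemannian metric has a consistent Karcher mean.

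Finally, for an effective transitive action by isometries, a stable mean extends to the manifold if and only if the isotropy is discrete.

**Key-words:** Lie groups, mean value, convolution, uncertainty propagation, dual quaternions.

## 1 Introduction

For random vectors one has $\mathbf E[\mathbf x+\mathbf y]=\mathbf E[\mathbf x]+\mathbf E[\mathbf y]$ and $\mathbf E[-\mathbf x]=-\mathbf E[\mathbf x]$. These rules allow one to compute with mean values without returning to the distributions. For independent random transformations, the corresponding rules are

$$\mathbb E[\mathbf f\circ\mathbf g]=\mathbb E[\mathbf f]\circ\mathbb E[\mathbf g],\qquad \mathbb E[\mathbf f^{-1}]=\mathbb E[\mathbf f]^{-1}.\tag{1}$$

The consistency of statistical and geometric operations is a central concern of [Pennec, 2004]. There, the Karcher mean of an invariant metric is shown to commute with deterministic transformations, and with inversion if the metric is bi-invariant. For two random operands, the density of the result is computed, but no rule is obtained for its mean. The report ends by asking whether another metric, or a condition weaker than invariance, could ensure stability, notably for rigid motions.

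Later work has dealt with deterministic translations and inversion. The bi-invariant mean of [Pennec and Arsigny, 2013] commutes with them locally on every Lie group, and [Diatta et al., 2024] study the metrics that induce its connection. A recent comparison of the available means is [Khan et al., 2025]. For two random operands, practice relies on small-noise expansions [Wang and Chirikjian, 2008, Barfoot and Furgale, 2014].

Expectations that are homomorphisms for convolution go back to [Maksimov, 1972], for compact groups; see the survey [Heyer, 1981]. We know that work only in outline, and claim no priority for the notion or for the compact special case. Additive statistics on the line are studied in [Mattner, 1999, Fritz et al., 2019]. Normalized averages of quaternions and dual quaternions are familiar as fast approximations of intrinsic means [Gramkow, 2001, Kavan et al., 2008].

Our main result is that (1) forces formulas of this last kind. This allows us to decide whether *any* mean, under mild regularity, can satisfy (1). For the identity components of the usual groups, the answer is as follows.

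| Group | First rule of (1) | Both rules |
|---|---|---|
| Rotations $SO(n)$ | $n\le4$ | $n\le4$ |
| Rigid motions $SE(n)$ | $n\le3$ | $n\le3$ |
| Similarities of $\mathbb R^n$ | $n=1,2,4$ | $n\le2$ |
| Affine maps of $\mathbb R^n$ | all $n$ | $n=1$ |
| $GL_n$, $SL_n$, $PGL_n$ | all $n$ | $n\le2$ |
| Lorentz group | yes | yes |
| Poincaré group | no | no |

The rest of this section fixes notations. Section 2 proves the structure theorem for an arbitrary connected Lie group. Sections 3 and 4 derive the classifications, and Section 5 treats homogeneous manifolds. Two technical proofs are given in the appendices.

### 1.1 Laws on a Lie group

Throughout, $G$ is a connected real Lie group with identity $e$, Lie algebra $\mathfrak g$ and a left-invariant Riemannian distance. The distance serves only to state regularity conditions.

We write $\mu\nu$ for the convolution of two laws, $\check\mu$ for the image of $\mu$ under inversion, and $\|\cdot\|$ for the total variation norm. A point is identified with its Dirac mass, and

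$$\mu_t=(1-t)e+t\mu\qquad(0\le t\le1).$$

The set of laws supported in $U$ is $\mathcal P(U)$. A statement holds *for concentrated laws* if it holds on $\mathcal P(V)$ for some neighborhood $V$ of $e$.

### 1.2 Hypercenter, centroid and regular elements

An *algebra* is real, associative and unital, and carries the bracket $[a,b]=ab-ba$. We use the standard structure theory of [Jacobson, 1962] and [Pierce, 1982].

The *hypercenter* $\mathfrak z_\infty$ is the last term of the ascending central series of $\mathfrak g$. The quotient $\bar{\mathfrak g}=\mathfrak g/\mathfrak z_\infty$ has no center, and it vanishes exactly when $\mathfrak g$ is nilpotent. A bar denotes the image in this quotient.

Let $\mathfrak l$ be a finite-dimensional Lie algebra without center. Its *centroid* $\Gamma(\mathfrak l)$ is the algebra of linear maps that commute with every $\operatorname{ad}x$. It is commutative, and the image of each of its elements is an ideal. An element $x$ is *regular* if the generalized kernel of $\operatorname{ad}x$ has minimal dimension. Regular elements are dense, and their generalized kernels are nilpotent subalgebras.

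**Lemma 1 (Commuting maps).** *Let $\mathfrak l$ be as above and let $x\in\mathfrak l$ be regular.*

*(a) If $\gamma\in\Gamma(\mathfrak l)$ and $\gamma\circ\operatorname{ad}x=0$, then $\gamma=0$.*

*(b) If a linear map $D:\mathfrak l\to\Gamma(\mathfrak l)$ satisfies $D(y)z=D(z)y$ for all $y,z$, then $D=0$.*

*(c) Let $f\in\operatorname{End}(\mathfrak l)$ satisfy $[fy,z]=[y,fz]$ for all $y,z$. If $f$ is killed by a power of $[\operatorname{ad}x,\cdot\,]$, then $f\in\Gamma(\mathfrak l)$.*

The proof is in Appendix B. Part (c) is close to a result of [Brešar and Zhao, 2018], who assume instead that $[\mathfrak l,\mathfrak l]$ has zero centralizer. They also show that the absence of a center is not enough by itself.

## 2 Stable means on a Lie group

### 2.1 Definitions

**Definition 1 (Mean).** *A mean is a map $m:\mathcal D\to G$, with $m(g)=g$ on the Dirac masses of $\mathcal D$, of one of the following two types.*

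- ***Type I.*** *$\mathcal D=\mathcal P(U)$ for a compact neighborhood $U$ of $e$. The map $m$ is weakly continuous, and $\operatorname{dist}(m(\mu),m(\nu))\le C\|\mu-\nu\|$.*
- ***Type II.*** *$\mathcal D=\{\mu:\int w\,d\mu<1+\epsilon\}$, where $w(g)=\exp(c\operatorname{dist}(e,g))$ and $c,\epsilon>0$. One has $m(\mu_k)\to m(\mu)$ whenever $\mu_k\to\mu$ weakly and $\int w\,d\mu_k\to\int w\,d\mu$.*

*Two means are regarded as equal if they agree on concentrated laws.*

Type I includes all means that are Lipschitz for the Wasserstein distance $W_1$. By the implicit function theorem, it includes the local Karcher mean of any metric, the exponential barycenter of any affine connection, and smoothly projected extrinsic means. On a compact group, type II amounts to continuity on a weak neighborhood of the Dirac mass at $e$. Our necessary conditions apply to both types, and the means we construct are of type I.

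**Definition 2 (Stable and consistent means).** *A mean is stable if $m(\mu\nu)=m(\mu)m(\nu)$ for all $\mu,\nu$ in a domain obtained by decreasing $U$ or $\epsilon$. It is consistent if moreover $m(\check\mu)=m(\mu)^{-1}$ for concentrated laws.*

Some restriction on the laws is unavoidable. If $\omega$ is the Haar measure of a compact subgroup containing $g\ne e$, then $g\omega=\omega$, so $\omega$ can have no stable mean. Laws concentrated near another point are handled by translation.

### 2.2 The influence function

We study a mean through its response to a small contamination of the Dirac mass at $e$. This is the influence function of [Hampel, 1974].

**Proposition 1 (Influence function of a stable mean).** *Let $m$ be stable. For concentrated laws, the limit*

$$\psi(\mu)=\lim_{t\to0^+}t^{-1}\log m(\mu_t)\in\mathfrak g$$

*exists. The function $g\mapsto\psi(g)$ is continuous, and $\psi(\mu)=\int\psi(g)\,d\mu(g)$. For $g,h$ near $e$, concentrated $\mu$ and $x\in\mathfrak g$,*

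$$\psi(gh)-\psi(hg)=[\psi(g),\psi(h)],\tag{2}$$

$$\operatorname{Ad}(m(\mu))\,\psi(h\mu)=\psi(\mu h),\tag{3}$$

$$\lim_{s\to0^+}s^{-1}\psi(\exp sx)=x.\tag{4}$$

*If $m$ is consistent, then $\psi(g^{-1})=-\psi(g)$.*

The proof is in Appendix A. It is the only place where the two types are distinguished.

### 2.3 Linearization

**Theorem 1 (Stable means are normalized averages).** *Let $m$ be a stable mean on $G$. There are a finite-dimensional algebra $A$ with center $Z$, and Lie homomorphisms $\iota:\mathfrak g\to A$ and $\varphi:A\to\bar{\mathfrak g}$, with the following properties.*

*(a) $\iota(\mathfrak g)$ generates $A$, $\varphi(\iota x)=\bar x$, and $\ker\varphi=Z$. In particular $A=Z+\iota(\mathfrak g)$.*

*(b) There is an injective homomorphism $L:Z\to\Gamma(\bar{\mathfrak g})$ with $\varphi(za)=L_z\varphi(a)$.*

*(c) Let $\rho$ be the local representation $\rho(\exp x)=\sum_k\iota(x)^k/k!$. Then $\bar\psi=\varphi\circ\rho$ near $e$. For concentrated laws there is an invertible $z(\mu)\in Z$ such that*

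$$\int\rho\,d\mu=z(\mu)\,\rho(m(\mu)).\tag{5}$$

*(d) If $m$ is consistent, then $\iota(x)^2\in Z$ for all $x\in\mathfrak g$.*

Equation (5) determines $m(\mu)$ modulo the hypercenter. Central directions do carry extra freedom: on $\mathbb R$, one may add any multiple of the third cumulant to the expectation.

**Proof:** If $\bar{\mathfrak g}=0$, take $A=0$. Assume now $\bar{\mathfrak g}\ne0$.

*Step 1: $\bar\psi$ is analytic.* Apply (2) to the pairs $(ab,c)$, $(bc,a)$, $(ca,b)$ and add. For $a,b,c$ near $e$, this gives

$$[\psi(ab),\psi(c)]+[\psi(bc),\psi(a)]+[\psi(ca),\psi(b)]=0.\tag{6}$$

By (4), we can choose $c_1,\dots,c_n$ near $e$ such that the $\psi(c_i)$ span $\mathfrak g$. Since $\bar{\mathfrak g}$ has no center, $\bar\psi(ab)$ is a fixed linear function of the brackets $[\bar\psi(ab),\bar\psi(c_i)]$.

Let $W$ be a small open neighborhood of $e$. Let $E$ be the finite-dimensional space of functions of $a\in W$ spanned by the coordinates of $\bar\psi(a)$ and of the $\bar\psi(c_ia)$. By (6), the coordinates of $a\mapsto\bar\psi(ab)$ lie in $E$ for every $b\in W$.

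We now argue as for the classical Levi-Civita functional equation. Averaging in $b$ against smooth approximate identities gives smooth functions with coordinates in $E$, and these converge pointwise to $\bar\psi$. Every subspace of $E$ is closed under pointwise limits, so $\bar\psi$ is smooth on $W$.

View the enveloping algebra $\mathcal U$ of $\mathfrak g$ as the algebra of left-invariant differential operators. Differentiating in $b$ shows that $u\bar\psi$ has coordinates in $E$ for all $u\in\mathcal U$. Along each one-parameter subgroup, these coordinates therefore solve a linear differential system with constant coefficients. With $\varphi(u)=(u\bar\psi)(e)$, we obtain for small $x$

$$\bar\psi(\exp x)=\sum_{k\ge0}\varphi(x^k)/k!.\tag{7}$$

We have $\varphi(1)=0$, and $\varphi(x)=\bar x$ by (4). In (2), apply $u$ in the variable $g$ and $v$ in the variable $h$, at $g=h=e$. This gives $\varphi(uv-vu)=[\varphi(u),\varphi(v)]$. Thus $\varphi:\mathcal U\to\bar{\mathfrak g}$ is a surjective Lie homomorphism.

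*Step 2: a finite-dimensional quotient.* We use a device from the theory of Lie ideals [Herstein, 1969]. Let $K=\ker\varphi$, $k\in K$ and $a,b\in\mathcal U$. Then $\varphi(kb)=\varphi(bk)$. Applying $\varphi$ to the identity $[ka,b]+[ab,k]+[bk,a]=0$ gives

$$[\varphi(ka),\varphi(b)]=[\varphi(a),\varphi(kb)].$$

If $\varphi(a)=0$, then $\varphi(ka)$ is central, hence zero. So $K$ is a subalgebra, and $L_k\varphi(a)=\varphi(ka)$ defines a homomorphism $L:K\to\operatorname{End}(\bar{\mathfrak g})$. It satisfies $[L_ky,y']=[y,L_ky']$.

Its kernel is $I=\{k:\varphi(k\,\mathcal U)=0\}$. This is a two-sided ideal, because for $k\in I$

$$\varphi(akb)=\varphi(kba)+[\varphi(a),\varphi(kb)]=0.$$

Put $A=\mathcal U/I$, and let $\iota:\mathfrak g\to A$ be the natural map. From now on $\varphi$, $K$ and $L$ refer to $A$. Then $L$ is injective on $K$, so $A$ is finite-dimensional.

*Step 3: $K$ is the center.* Since $\bar{\mathfrak g}$ has no center, $Z\subset K$. For $k\in K$, the identity $[a,k]b=[a,kb]-k[a,b]$ gives

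$$L_{[a,k]}=[\operatorname{ad}\varphi(a),L_k].$$

Hence $k\in Z$ if and only if $L_k\in\Gamma(\bar{\mathfrak g})$. Lemma 1(c) now yields:

> (∗) If $\bar x$ is regular, every $k\in K$ that is killed by a power of $\operatorname{ad}\iota(x)$ lies in $Z$.

In particular $\iota(\mathfrak z_\infty)\subset Z$.

Let $\bar x$ be regular, and let $a$ be either $\iota(x)^2$ or $z\,\iota(x)$ with $z\in Z$. Choose $y\in\mathfrak g$ with $\bar y=\varphi(a)$. Since $a$ commutes with $\iota(x)$, we have $[x,y]\in\mathfrak z_\infty$, so a power of $\operatorname{ad}x$ kills $y$. By (∗), $a-\iota(y)\in Z$.

By density, $\iota(x)^2$ and $z\,\iota(x)$ lie in $Z+\iota(\mathfrak g)$ for every $x$. This subspace also contains the commutators of its elements, so by polarization it is a subalgebra. It contains the generators, hence equals $A$. Therefore $K=Z+\iota(\mathfrak z_\infty)=Z$, which proves (a) and (b).

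*Step 4: recovering the mean.* Equation (7) says that $\bar\psi=\varphi\circ\rho$. The elements $\rho(h)$, for $h$ in any neighborhood of $e$, span $A$, because their span contains all derivatives of $\rho$ at $e$.

For concentrated $\mu$, the element $M=\int\rho\,d\mu$ is close to $1$. By (3), $\operatorname{Ad}(m(\mu))\varphi(aM)=\varphi(Ma)$ for $a=\rho(h)$, and so for all $a\in A$. Thus

$$\operatorname{Ad}(m(\mu))\,\varphi(a)=\varphi(MaM^{-1}).$$

By (a), the map $(z,g)\mapsto z\rho(g)$ is a submersion at $(1,e)$. We may therefore write $M=z\rho(g)$ with $(z,g)$ near $(1,e)$, and the right-hand side becomes $\operatorname{Ad}(g)\varphi(a)$. So $g^{-1}m(\mu)=\exp y$, with $y$ small, acts trivially on $\bar{\mathfrak g}$. It follows that $y\in\mathfrak z_\infty$ and $\rho(\exp y)\in Z$. This proves (5).

If $m$ is consistent, (7) is odd in $x$. Hence $\varphi(\iota(x)^2)=0$, which is (d). ■

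### 2.4 Consequence for Karcher means

**Corollary 1 (No choice of metric is consistent).** *Suppose that the local Karcher mean of a Riemannian metric on $G$, invariant or not, is consistent. Then $G$ is nilpotent. The same holds for the exponential barycenter of an affine connection.*

**Proof:** For such a mean, $t\mapsto m(g_t)$ is the affinely parametrized geodesic from $e$ to $g$. So $\psi$ is the logarithm of the connection at $e$, and $\psi(m(g_{1/2}))=\frac12\psi(g)$.

Take $g=\exp2x$. Then $g_{1/2}=(\exp x)\nu$, where $\nu=\check\nu$. Since $m(\nu)=m(\nu)^{-1}$ is near $e$, it equals $e$. Hence $\psi(\exp x)=\frac12\psi(\exp2x)$, and (7) gives $\varphi(\iota(x)^3)=0$.

If $a^2$ is central in an algebra, then $(\operatorname{ad}a)^3=4\operatorname{ad}(a^3)$. Applying $\varphi$ with $a=\iota(x)$ gives $(\operatorname{ad}\bar x)^3=0$ for all $x$. By Engel's theorem $\bar{\mathfrak g}$ is nilpotent. Having no center, it is zero. ■

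In particular, the bi-invariant mean is not stable on any non-nilpotent group. The exception is needed: on a two-step nilpotent group, the average in exponential coordinates is consistent, because $\log(\exp x\exp y)=x+y+\frac12[x,y]$.

## 3 The case of groups without center

In this section $\mathfrak g$ has no center, and we identify it with $\iota(\mathfrak g)$.

### 3.1 Composition

**Theorem 2 (All stable means).** *Assume that $\mathfrak g$ has no center. Then $G$ has a stable mean if and only if $\mathfrak g$ is a Lie subalgebra of a finite-dimensional algebra $A$ such that $A=Z(A)\oplus\mathfrak g$. Each such algebra defines a stable mean by (5), and every stable mean arises in this way.*

**Proof:** Necessity and the last assertion follow from Theorem 1. Conversely, if $A=Z\oplus\mathfrak g$, then $(z,g)\mapsto z\rho(g)$ is a local isomorphism from $Z^\times\times G$ to $A^\times$. So (5) defines $z(\mu)$ and $m(\mu)$ as smooth functions of $\int\rho\,d\mu$, and $m$ is of type I. Since $\int\rho\,d(\mu\nu)=\int\rho\,d\mu\int\rho\,d\nu$, both $m$ and $z$ are multiplicative. ■

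### 3.2 Composition and inversion

When inversion is also required, the criterion can be read directly from the bracket.

**Theorem 3 (Existence and uniqueness of the consistent mean).** *Assume that $\mathfrak g$ has no center, and put $\Gamma=\Gamma(\mathfrak g)$. Then $G$ has a consistent mean if and only if there is a symmetric bilinear map $B:\mathfrak g\times\mathfrak g\to\Gamma$ such that*

$$[x,[y,z]]=B(x,y)\,z-B(x,z)\,y.\tag{8}$$

*The consistent mean is then unique. It is computed in the $\Gamma$-algebra $\Gamma\oplus\mathfrak g$, with product $xy=\frac14B(x,y)+\frac12[x,y]$ and conjugation $(\gamma+x)^*=\gamma-x$, by*

$$\rho(m(\mu))=M\,(MM^*)^{-1/2},\qquad M=\int\rho\,d\mu.\tag{9}$$

*Any stable mean whose algebra in Theorem 1 satisfies $x^2\in Z$ for all $x\in\mathfrak g$ is equal to this one.*

**Proof:** *Necessity.* Let $m$ be stable, with $x^2\in Z$ for all $x\in\mathfrak g$. By Theorem 1(d), this covers every consistent mean. The elements $\{x,y\}=xy+yx$ are then central. Every algebra satisfies

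$$[x,[y,z]]=\{\{x,y\},z\}-\{\{x,z\},y\}.$$

Applying $\varphi$ gives (8) with $B(x,y)=2L_{\{x,y\}}$.

*Uniqueness.* By Lemma 1(b), at most one map $B$ satisfies (8). Equation (7) becomes

$$\psi(\exp x)=\sum_{k\ge0}\frac{(B(x,x)/4)^k\,x}{(2k+1)!},$$

so all these means have the same influence function. The vectors $\psi(h\mu)=\varphi(\rho(h)M)$ span $\mathfrak g$. Hence (3) determines $\operatorname{Ad}(m(\mu))$, and therefore $m(\mu)$.

*Sufficiency.* Assume (8). Compare (8) for $\gamma x$ with its image under $\gamma\in\Gamma$, and also apply the derivation $\operatorname{ad}u$ to (8). This shows that both maps

$$y\mapsto B(\gamma x,y)-\gamma B(x,y),\qquad y\mapsto B([u,x],y)+B(x,[u,y])$$

satisfy the hypothesis of Lemma 1(b). So $B$ is $\Gamma$-bilinear and invariant, and the stated product is $\Gamma$-bilinear.

For $x,y,z\in\mathfrak g$, the $\Gamma$-component of $(xy)z-x(yz)$ vanishes by invariance. By the Jacobi identity and (8), its $\mathfrak g$-component is

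$$\tfrac14\big(-[y,[x,z]]+B(x,y)z-B(y,z)x\big)=0.$$

Thus $\Gamma\oplus\mathfrak g$ is an associative algebra with center $\Gamma$, and Theorem 2 gives a stable mean. Conjugation is an anti-automorphism that fixes $\Gamma$, and $\rho(g)^*=\rho(g^{-1})$. Conjugating (5) gives $m(\check\mu)=m(\mu)^{-1}$ and $MM^*=z(\mu)^2$, hence (9). ■

### 3.3 Examples

**3D rotations.** On $\mathfrak{so}(3)=(\mathbb R^3,\times)$, equation (8) is the vector triple product formula, with $B(x,y)=-x\cdot y$. The algebra is that of the quaternions $\mathbb H$, and the mean is $\mathbf E[\mathbf q]/|\mathbf E[\mathbf q]|$. Here $z(\mu)=\mathbf E[\cos(\theta/2)]$, where $\theta$ is the angle to the mean. So $-8\log z(\mu)$ is exactly additive under composition, and it equals $\mathbf E[\theta^2]$ to leading order.

**3D rigid motions.** We have $\mathfrak{se}(3)=\mathfrak{so}(3)\otimes\mathbb R[\varepsilon]$ with $\varepsilon^2=0$, and (8) persists under this extension of scalars. A motion with unit quaternion $q$ and translation $t\in\operatorname{Im}\mathbb H$ is represented by $\rho=q+\frac\varepsilon2tq$. Solving (5) gives

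$$q_{\rm mean}=\frac{\mathbf E[\mathbf q]}{|\mathbf E[\mathbf q]|},\qquad t_{\rm mean}=\operatorname{Im}\big(\mathbf E[\mathbf t\mathbf q]\,\mathbf E[\mathbf q]^{-1}\big).\tag{10}$$

On the double cover, (10) makes sense for all laws with $\mathbf t$ integrable and $\mathbf E[\mathbf q]\ne0$. This class is closed under composition and inversion. Both rules (1) hold on all of it, since every invertible dual quaternion factors uniquely as $z\rho(g)$ with $z$ a dual number of positive real part.

**2D rigid motions and similarities.** The generators are the maps $p\mapsto a_xp+t_x$ of $\mathbb C$, and (8) holds with $B(x,y)=a_xa_y$. This number is real for rigid motions ($a$ imaginary) and for affine maps of the line ($a,t$ real). For $SE(2)$ one finds

$$\theta_{\rm mean}=2\arg\mathbf E[e^{i\theta/2}],\qquad t_{\rm mean}=\mathbf E[t\,e^{-i\theta/2}]\big/\mathbf E[e^{-i\theta/2}].$$

In [Pennec, 2004, Section 3.5], three motions show that the left-invariant mean does not commute with inversion. The formula above assigns to them the translation by $(\sqrt2-2\sin\frac\pi8)/(1+2\cos\frac\pi8)$, and to their inverses the opposite translation.

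**Affine maps and similarities in higher dimension.** Let $\mathfrak g=\mathfrak k\ltimes\mathbb R^n$, where $\mathfrak k=\mathfrak{gl}_n$ with $n\ge2$, or $\mathfrak k=\mathbb R\,\mathrm{Id}\oplus\mathfrak{so}(n)$ with $n\ge3$. An element $\gamma$ of the centroid commutes with $\operatorname{ad}\mathrm{Id}$, so it preserves $\mathfrak k$ and $\mathbb R^n$. It acts on $\mathbb R^n$ by a real scalar $c$. Then $(\gamma-c)\mathfrak k$ acts trivially on $\mathbb R^n$, so it vanishes. Thus $\Gamma=\mathbb R$.

Equation (8) would give $(\operatorname{ad}x)^3=B(x,x)\operatorname{ad}x$ with $B(x,x)$ real. This fails for an element of $\mathfrak k$ with eigenvalue $1+i$. So these groups have no consistent mean.

The affine group has a stable mean, the usual matrix average. So has the similarity group of $\mathbb R^4=\mathbb H$. In Theorem 2, take the quaternion matrices $\begin{pmatrix}a&b\\0&c\end{pmatrix}$, acting by $p\mapsto(ap+b)c^{-1}$, with $\mathfrak g=\{\operatorname{Re}c=0\}$.

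The similarity group of $\mathbb R^3$ has no stable mean. Otherwise $A=\mathbb R\oplus\mathfrak g$ by Theorem 1(b). The radical of $A$ is nonzero, since $\mathfrak g$ is not reductive. It is a nilpotent ideal meeting $\mathbb R$ trivially, so $\varphi$ maps it isomorphically onto the translations. The Lie algebra $A/\operatorname{rad}A$ then has derived algebra $\mathfrak{so}(3)$, so a Wedderburn complement of the radical has a factor $\mathbb H$. Having no nonzero action in dimension 3, this factor annihilates the radical on both sides. But $\varphi(\operatorname{Im}\mathbb H)\cong\mathfrak{so}(3)$ does not commute with the translations, a contradiction.

## 4 The case of perfect and reductive groups

We write $\mathfrak{sl}_n(D)=[M_n(D),M_n(D)]$ for $D=\mathbb R,\mathbb C,\mathbb H$. In particular $\mathfrak{sl}_1(\mathbb H)=\mathfrak{so}(3)$.

### 4.1 Simple factors

**Theorem 4 (Admissible simple factors).** *If $G$ has a stable mean, each simple ideal of $\mathfrak g/\operatorname{rad}\mathfrak g$ is some $\mathfrak{sl}_n(D)$. If $G$ has a consistent mean, each is $\mathfrak{so}(3)$, $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{sl}_2(\mathbb C)$. When $\mathfrak g$ is reductive, these conditions are also sufficient.*

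**Proof:** The algebra $S=A/\operatorname{rad}A$ is a product of algebras $M_n(D)$. The surjections $\mathfrak g\to\bar{\mathfrak g}$, $A\to\bar{\mathfrak g}$ and $A\to S$ have solvable kernels. Hence $\mathfrak g/\operatorname{rad}\mathfrak g\cong[S,S]$.

By Theorem 1(a), $[A,A]\subset\iota(\mathfrak g)$. For a consistent mean, every element of $[S,S]$ therefore has a central square. The only noncommutative algebras $M_n(D)$ with this property are $\mathbb H$, $M_2(\mathbb R)$ and $M_2(\mathbb C)$. The others are excluded by $\operatorname{diag}(1,-1,0,\dots)$ or, over $\mathbb H$, by $\operatorname{diag}(i,0,\dots)$.

In the reductive case $G$ is locally a product. Apply Theorem 2 with $A=M_n(D)$ to each simple factor, and use the ordinary mean on the abelian factor. For the three algebras just listed, the standard conjugation fixes the center and is $-1$ on $\mathfrak{sl}_n(D)$. Applying it to (5) gives consistency. ■

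Thus a compact connected group has a stable mean exactly when it is locally a product of circles and copies of $SU(2)$. The rotation and similarity groups of $\mathbb R^n$ have none for $n\ge5$.

### 4.2 Perfect groups

**Theorem 5 (Classification of perfect groups).** *Assume $\mathfrak g=[\mathfrak g,\mathfrak g]$. Then $G$ has a stable mean if and only if*

$$\mathfrak g\cong\bigoplus_i\mathfrak{sl}_{n_i}(D_i)\otimes_{\mathbb R}R_i,$$

*where $D_i\in\{\mathbb R,\mathbb H\}$ and the $R_i$ are finite-dimensional commutative algebras. It has a consistent mean if and only if*

$$\mathfrak g\cong(\mathfrak{so}(3)\otimes R)\oplus(\mathfrak{sl}_2(\mathbb R)\otimes R')$$

*for two such algebras, possibly zero. In the latter case $G$ has exactly one stable mean.*

**Proof:** Let $m$ be stable. Since $\mathfrak g$ is perfect, $[A,A]=\iota(\mathfrak g)$, and so $A=Z+[A,A]$.

*Structure of $A$.* Split $A$ by the primitive idempotents of $Z$, and consider one block, still denoted $A$. Its center $Z$ is local and contains a copy $F$ of its residue field, which is $\mathbb R$ or $\mathbb C$. The semisimple algebra $S=A/\operatorname{rad}A$ satisfies both $S=F+[S,S]$ and $S=Z(S)\oplus[S,S]$. So $S$ is central simple over $F$.

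By Wedderburn's principal theorem, $S$ lifts to a unital $F$-subalgebra of $A$. Since it is central simple, $A=S\otimes_FC$, where $C$ is its centralizer. We have $Z=Z(C)$, and $C/\operatorname{rad}C=F$ because $A/\operatorname{rad}A=S$.

Let $\tau:S\to F$ be the projection along $[S,S]$. Then

$$(\tau\otimes\mathrm{id})[s\otimes c,s'\otimes c']=\tau(ss')[c,c'],$$

so $C=Z+[C,C]$. The Lie algebra $[C,C]$ is therefore perfect. It lies in the nilpotent ideal $\operatorname{rad}C$, so it is zero. Hence $C=Z$.

Collecting the blocks, $A=\prod_iS_i\otimes_{F_i}Z_i$ and $\bar{\mathfrak g}\cong\bigoplus_i[S_i,S_i]\otimes_{F_i}Z_i$. This has the stated form, since $M_n(\mathbb C)\otimes_{\mathbb C}Z_i=M_n(\mathbb R)\otimes_{\mathbb R}Z_i$. The subalgebra $\mathfrak s=\bigoplus_i[S_i,S_i]$ is a Levi factor of $\bar{\mathfrak g}$, and $\bar{\mathfrak g}$ is spanned by $L_Z\mathfrak s$.

*The center of $\mathfrak g$ vanishes.* If $[u,\mathfrak g]$ is central, the Jacobi identity gives $[u,[\mathfrak g,\mathfrak g]]=0$. So $\mathfrak z_\infty$ is the center, and the bracket factors through a bilinear map $b:\bar{\mathfrak g}\times\bar{\mathfrak g}\to\mathfrak g$. Since the $\rho(g)$ span $A$, equation (6) extends to all $a_1,a_2,a_3\in A$:

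$$b(\varphi(a_1a_2),\varphi(a_3))+b(\varphi(a_2a_3),\varphi(a_1))+b(\varphi(a_3a_1),\varphi(a_2))=0.$$

Taking $a_1=z\in Z$ gives $b(L_zx,y)=b(x,L_zy)$. Hence $\mathfrak g=[\mathfrak g,\mathfrak g]$ is spanned by $b(\mathfrak s,\bar{\mathfrak g})$. In other words, $\mathfrak g=\mathfrak s\cdot\mathfrak g$ for the adjoint action. By complete reducibility, $\mathfrak g$ has no nonzero $\mathfrak s$-invariant vector. So $\mathfrak g=\bar{\mathfrak g}$.

*Conclusion.* A Lie algebra of the first form has a stable mean, by Theorem 2 with $A=\prod_iM_{n_i}(D_i)\otimes R_i$. If there is a consistent mean, Theorem 4 restricts $\mathfrak s$ and gives the second form.

Conversely, let $\mathfrak g$ have the second form, and let $m$ be any stable mean. Comparing Levi factors shows that each noncommutative $S_i$ is $\mathbb H$, $M_2(\mathbb R)$ or $M_2(\mathbb C)$. Every element of $\mathfrak g=[A,A]$ then has a central square. By Theorem 3, $m$ is the unique consistent mean. ■

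**Corollary 2 (Rigid motions).** *The group $SE(n)$ has a stable mean if and only if $n\le3$. On $SE(3)$, the only stable mean is (10). On $SO(3)$, it is the normalized quaternion average.*

**Proof:** The case $n=1$ is the ordinary mean. Existence for $n=2,3$ was shown in Section 3.3, and uniqueness follows from Theorem 5.

For $n\ge4$, $\mathfrak{se}(n)$ is perfect. In the Lie algebras of Theorem 5, the radical is, as an $\mathfrak s$-module, a sum of copies of simple ideals of $\mathfrak s$. But $\mathbb R^n$ is irreducible under $\mathfrak{so}(n)$, which has no simple ideal of dimension $n$. ■

The same argument excludes the Poincaré group. This completes the table of the introduction.

## 5 The case of homogeneous manifolds

Let $G$ act effectively and transitively on $\mathcal M=G/H$, with origin $o$ and action $\star$. The Lie algebra $\mathfrak h$ of $H$ then contains no nonzero ideal of $\mathfrak g$. We ask for the rule $\mathbb E[\mathbf f\star\mathbf x]=\mathbb E[\mathbf f]\star\mathbb E[\mathbf x]$, with $\mathbf f$ and $\mathbf x$ independent.

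**Definition 3 (Extension to the manifold).** *A stable mean $m$ extends to $\mathcal M$ if there is a map $m_{\mathcal M}$ from the laws concentrated near $o$ to $\mathcal M$ that sends each Dirac mass to its point and satisfies $m_{\mathcal M}(\mu\star\xi)=m(\mu)\star m_{\mathcal M}(\xi)$ for concentrated $\mu$ and $\xi$.*

No regularity is required of $m_{\mathcal M}$. An extension is unique, since each $\xi$ can be written $\mu\star o$ using a local section.

**Theorem 6 (Action of a random transformation on a random feature).** *Let $m$ be a stable mean on $G$.*

*(a) Suppose that $\mathfrak g$ has no center. Then $m$ extends to $\mathcal M$ if and only if $\mathfrak h$ is a left ideal of the algebra $A$ of Theorem 1. If $m$ is consistent, this happens if and only if $\mathfrak h=0$.*

*(b) Suppose that $\mathcal M$ has an invariant Riemannian metric, with no assumption on $\mathfrak g$. Then $m$ extends to $\mathcal M$ if and only if $\mathfrak h=0$.*

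**Proof:** If $\mathfrak h=0$, transport $m$ by the local diffeomorphism $g\mapsto g\star o$.

Suppose that $m$ extends. For $g\in G$ and $h\in H$ near $e$, the laws $g_t$ and $(gh)_t$ have the same image on $\mathcal M$. So $m(g_t)\star o=m((gh)_t)\star o$, and letting $t\to0$ gives $\psi(gh)-\psi(g)\in\mathfrak h$. Pass to $\bar{\mathfrak g}$, differentiate in $h$, and use that the $\rho(g)$ span $A$. We obtain

$$\varphi(A\,\iota(\mathfrak h))\subset\bar{\mathfrak h}.\tag{11}$$

(a) By (11), the left ideal $N=A\mathfrak h$ equals $\mathfrak h\oplus(N\cap Z)$. For $z\in N\cap Z$, the ideal $L_z\mathfrak g=\varphi(Az)$ lies in $\mathfrak h$, so it vanishes. By Theorem 1(b), $z=0$. Hence $\mathfrak h=N$.

Conversely, let $\mathfrak h$ be a left ideal, and let $v$ be the class of $1$ in the module $A/\mathfrak h$. Then $\rho(h)v=v$ for $h\in H$ near $e$, so $j(g\star o)=\rho(g)v$ is well defined near $o$. Since $A/\mathfrak h=Z\oplus\mathfrak g/\mathfrak h$, the map $(z,p)\mapsto z\,j(p)$ is a local diffeomorphism at $(1,o)$. Define $m_{\mathcal M}$ by $\int j\,d\xi=z\,j(m_{\mathcal M}(\xi))$. The required rule follows from (5) and from $\int j\,d(\mu\star\xi)=\int\rho\,d\mu\int j\,d\xi$.

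Now let $m$ be consistent and $\mathfrak h$ a left ideal. For $x\in\mathfrak g$ and $y\in\mathfrak h$, the element $xy+yx$ is central, so $[x,y]=\varphi(2xy)\in\mathfrak h$. Thus $\mathfrak h$ is an ideal of $\mathfrak g$, and it vanishes.

(b) Let $y\in\mathfrak h$ and $a=\iota(y)$. By (11), $\varphi(a^2)=\bar y'$ for some $y'\in\mathfrak h$. The identity

$$[a^2,b]-[a,[a,b]]=2[a,b]\,a$$

and (11) show that $\operatorname{ad}y'=(\operatorname{ad}y)^2$ on $\bar{\mathfrak g}/\bar{\mathfrak h}$. This space is a quotient of $T_o\mathcal M=\mathfrak g/\mathfrak h$, and $\mathfrak h$ acts on it by skew-symmetric maps. So $(\operatorname{ad}y)^2$ is both skew-symmetric and symmetric there, which forces $\operatorname{ad}y=0$ on $\bar{\mathfrak g}/\bar{\mathfrak h}$.

Since $\operatorname{ad}y$ is nilpotent on $\mathfrak z_\infty$, it is nilpotent on $\mathfrak g/\mathfrak h$. Being skew-symmetric, it vanishes there too. The isometries $\exp ty$ thus fix $o$ with trivial differential, so they are the identity. Hence $y=0$. ■

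**Example with geometric features.** Frames under 3D rigid motions have trivial isotropy, and semi-oriented or non-oriented frames have finite isotropy. For these features, (10) commutes locally with composition, inversion and action. In dimension at least 2, no stable mean extends to points under rigid motions, or to the sphere under rotations. For points under the affine group, $\mathfrak h$ is a left ideal of the algebra of block triangular matrices, and we recover the ordinary expectation.

## 6 Discussion

Corollary 1 shows that, outside nilpotent groups, no choice of metric or connection makes the barycenter obey both rules (1). On groups without center, the structure that does so is the form $B$ of equation (8). It is invariant, but it need not be definite or even real-valued. This is why a consistent mean exists on $SE(3)$, which has no bi-invariant Riemannian metric, while none exists on $SO(5)$, which has one.

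Two questions remain open. First, when $\mathfrak g$ has a center and is neither perfect nor reductive, we have only the necessary conditions of Theorems 1 and 4. They are empty for nilpotent groups. Second, for means defined only on laws with small support, we do not know whether weak continuity can replace the Lipschitz assumption, as it does for means of type II.

## References

[Barfoot and Furgale, 2014] Barfoot, T. and Furgale, P. Associating uncertainty with three-dimensional poses for use in estimation problems. *IEEE Trans. Robotics*, 30(3).

[Brešar and Zhao, 2018] Brešar, M. and Zhao, K. Biderivations and commuting linear maps on Lie algebras. arXiv:1801.01109.

[Diatta et al., 2024] Diatta, A., Manga, B., and Sy, F. Cartan-Schouten metrics for information geometry and machine learning. arXiv:2408.15854.

[Fritz et al., 2019] Fritz, T., Mu, X., and Tamuz, O. Monotone additive statistics on heavy-tailed convolution semigroups. arXiv:1912.01733.

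[Gramkow, 2001] Gramkow, C. On averaging rotations. *Int. J. Computer Vision*, 42.

[Hampel, 1974] Hampel, F. The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.*, 69.

[Herstein, 1969] Herstein, I. N. *Topics in Ring Theory*. University of Chicago Press.

[Heyer, 1981] Heyer, H. Moments of probability measures on a group. *Int. J. Math. Math. Sci.*, 4(1):1–37.

[Jacobson, 1962] Jacobson, N. *Lie Algebras*. Interscience.

[Kavan et al., 2008] Kavan, L., Collins, S., Žára, J., and O'Sullivan, C. Geometric skinning with approximate dual quaternion blending. *ACM Trans. Graphics*, 27(4).

[Khan et al., 2025] Khan, S., Ye, J., and Chirikjian, G. Means of random variables in Lie groups. arXiv:2508.12030.

[Maksimov, 1972] Maksimov, V. M. Mathematical expectations for probability distributions on compact groups and their application. *Dokl. Akad. Nauk SSSR*, 203(3):524–527.

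[Mattner, 1999] Mattner, L. What are cumulants? *Documenta Math.*, 4.

[Pennec, 2004] Pennec, X. Probabilities and statistics on Riemannian manifolds: a geometric approach. Research Report 5093, INRIA.

[Pennec and Arsigny, 2013] Pennec, X. and Arsigny, V. Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups. In *Matrix Information Geometry*. Springer.

[Pierce, 1982] Pierce, R. S. *Associative Algebras*. Springer.

[Wang and Chirikjian, 2008] Wang, Y. and Chirikjian, G. Nonparametric second-order theory of error propagation on motion groups. *Int. J. Robotics Research*, 27.

## A The influence function

We prove Proposition 1. In A.1, all laws are supported in a small compact neighborhood of $e$, so that stability applies to the products that occur. We use only the following estimate, for such laws $\lambda,\lambda'$ close to $e$ in total variation:

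$$\operatorname{dist}(m(\lambda),m(\lambda'))\le C\|\lambda-\lambda'\|.\tag{12}$$

It holds by definition for type I, and it is proved in A.3 for type II.

### A.1 Existence and algebraic identities

Put $\ell(t)=\log m(\mu_t)$. By (12), $\ell$ is Lipschitz near $0$, uniformly in $\mu$, and $\ell(0)=0$. Since $\mu_s\mu_t=\mu_{s+t}+st(\mu-e)^2$, stability and the Campbell–Hausdorff formula give

$$|\ell(s+t)-\ell(s)-\ell(t)|\le Cst.$$

By induction, $|\ell(ks)-k\ell(s)|\le C(ks)^2$ as long as $ks$ is small. For $s\le t^2$, the choice $k=\lfloor t/s\rfloor$ yields $|\ell(t)/t-\ell(s)/s|\le C't$. So the limit $\psi(\mu)$ exists, and uniformly in $\mu$

$$\log m(\mu_t)=t\psi(\mu)+O(t^2).$$

As a uniform limit, $\psi$ is weakly continuous. It is affine, because for $0\le\theta\le1$

$$\mu_{\theta t}\,\nu_{(1-\theta)t}=(\theta\mu+(1-\theta)\nu)_t+O(t^2)$$

in total variation. Finitely supported laws are weakly dense, so $\psi(\mu)=\int\psi\,d\mu$.

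For (2), note that $g_th_t-h_tg_t=t^2(gh-hg)$. Consequently

$$\big\|g_t\,h_t\,(hg)_{t^2}-h_t\,g_t\,(gh)_{t^2}\big\|=O(t^3).$$

Put $x=\log m(g_t)$ and $y=\log m(h_t)$. Applying $\log m$ to the two products gives

$$x+y+\tfrac12[x,y]+t^2\psi(hg)=x+y-\tfrac12[x,y]+t^2\psi(gh)+O(t^3).$$

Since $[x,y]=t^2[\psi(g),\psi(h)]+O(t^3)$, this proves (2).

For (3), apply $m$ to the exact identity $\mu\,(h\mu)_t=(\mu h)_t\,\mu$ and differentiate at $t=0$. The assertion on inversion holds because inversion maps $g_t$ to $(g^{-1})_t$.

### A.2 Normalization for type I

Let $\kappa$ be a concentrated law with a smooth density. The curve $s\mapsto\kappa\exp(sx)$ is of class $C^2$ in total variation. With $g=\exp sx$, Taylor's formula gives

$$\|\kappa\,g_t-\kappa\exp(tsx)\|=O(ts^2).$$

Apply $m$, and cancel $m(\kappa)$ using the left invariance of the distance. We get $\operatorname{dist}(m(g_t),\exp tsx)=O(ts^2)$. Dividing by $t$ and letting $t\to0$ gives $\psi(\exp sx)=sx+O(s^2)$, which implies (4).

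### A.3 Means of type II

The weight $w$ is submultiplicative. So the signed measures with $\|\sigma\|_w=\int w\,d|\sigma|<\infty$ form a Banach algebra, and $N(\mu)=\log\|\mu\|_w$ is subadditive on laws.

Fix an open ball $\mathcal B\subset\mathfrak g$ around $0$ such that $\exp$ is a diffeomorphism on $2\mathcal B$. If $g$, $h$ and $gh$ lie in $\exp\mathcal B$, and $\log g$ and $\log h$ are proportional, then $\log gh=\log g+\log h$. By continuity, there is $\eta>0$ such that laws with $N(\mu)\le\eta$ lie in the domain of stability and have their mean in $\exp\mathcal B$. Hence $\log m(\mu^k)=k\log m(\mu)\in\mathcal B$ whenever $kN(\mu)\le\eta$. It follows that, for $N(\mu)\le\eta$,

$$|\log m(\mu)|\le CN(\mu)\le C\|\mu-e\|_w.\tag{13}$$

**The Lipschitz estimate.** Let $\lambda,\lambda'$ be laws close to $e$ in $\|\cdot\|_w$. Then $\lambda$ is invertible in the Banach algebra. The measure $\sigma=\lambda^{-1}(\lambda'-\lambda)$ has mass zero, and $\|\sigma\|_w\le2\|\lambda'-\lambda\|_w$. Put

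$$\beta=(1-\|\sigma\|)\sum_{k\ge0}|\sigma|^k,\qquad\alpha=(e+\sigma)\beta.$$

Both have mass one. Both are positive, since $\alpha\ge(e-|\sigma|)\beta=(1-\|\sigma\|)e$. Both lie within $C\|\sigma\|_w$ of $e$.

As $\lambda\alpha=\lambda'\beta$, we have $m(\lambda)^{-1}m(\lambda')=m(\alpha)m(\beta)^{-1}$. By (13), $m$ is Lipschitz near $e$ for $\|\cdot\|_w$. This implies (12).

**Normalization.** Fix $x$, and choose $a>0$ with $2ac|x|\le\eta$ and $ax\in\mathcal B$. Let $g=\exp sx$, and let $\pi_t$ be the law of $g^P$, where $P$ is Poisson with parameter $t$. These laws form a convolution semigroup. For small $s$ and all $t\le a/s$,

$$N(\pi_t)\le t(w(g)-1)\le\eta.$$

In this range, $\log m(\pi_t)=k\log m(\pi_{t/k})$ for every $k$. Since $\|\pi_u-g_u\|_w=O(u^2)$, letting $k\to\infty$ gives $\log m(\pi_t)=t\psi(g)$.

Now take $t=a/s$ and let $s\to0$. Then $sP\to a$ in probability, with bounded exponential moments. So $\pi_{a/s}$ converges to the Dirac mass at $\exp ax$, weakly and with its $w$-moment. By continuity, $(a/s)\psi(\exp sx)\to ax$, which is (4). ■

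## B Commuting maps

We prove Lemma 1. Complexify $\mathfrak l$, and write $\mathfrak l=\bigoplus_\lambda\mathfrak l_\lambda$ for the generalized eigenspaces of $\operatorname{ad}x$. Then $[\mathfrak l_\lambda,\mathfrak l_\mu]\subset\mathfrak l_{\lambda+\mu}$, and $\mathfrak l_0$ is nilpotent. The set

$$J=\{u\in\mathfrak l_0:[u,\mathfrak l_\nu]=0\text{ for all }\nu\ne0\}$$

is an ideal of $\mathfrak l_0$. If it were nonzero, it would meet the center of $\mathfrak l_0$ nontrivially, giving a nonzero central element of $\mathfrak l$. So $J=0$.

**(a)** The ideal $\gamma\mathfrak l$ lies in $\ker\operatorname{ad}x\subset\mathfrak l_0$. For $\nu\ne0$ we get $[\gamma\mathfrak l,\mathfrak l_\nu]\subset\mathfrak l_0\cap\mathfrak l_\nu=0$. Hence $\gamma\mathfrak l\subset J=0$.

**(b)** We have $D(y)[y,z]=[y,D(y)z]=[y,D(z)y]=D(z)[y,y]=0$. By (a), $D(y)=0$ for regular $y$, and so for all $y$.

**(c)** The hypothesis implies that $f$ preserves each $\mathfrak l_\lambda$. The maps

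$$\delta(y,z)=[y,fz],\qquad\Delta(y,z)=\delta(y,z)-f[y,z]$$

are antisymmetric, and $\Delta(\mathfrak l_\lambda,\mathfrak l_\mu)\subset\mathfrak l_{\lambda+\mu}$. We must show that $\Delta=0$.

Put $T(y,z,u)=[\Delta(y,z),u]$. Using $[f[y,z],u]=[[y,z],fu]$ and the Jacobi identity, we find

$$T(y,z,u)=[\delta(y,z),u]+[\delta(z,u),y]+[\delta(u,y),z].$$

So $T$ is alternating. Let $y\in\mathfrak l_\lambda$ and $z\in\mathfrak l_\mu$.

Suppose first that $\lambda+\mu\ne0$, with, say, $\mu\ne0$. Since $T(x,z,x)=0$ and $\operatorname{ad}x$ is invertible on $\mathfrak l_\mu$, we have $\Delta(x,z)=0$. Then $[\Delta(y,z),x]=-T(x,z,y)=0$. As $\operatorname{ad}x$ is invertible on $\mathfrak l_{\lambda+\mu}$, we get $\Delta(y,z)=0$.

Suppose next that $\lambda+\mu=0$, and let $u\in\mathfrak l_\nu$ with $\nu\ne0$. One of $\lambda+\nu$ and $\mu+\nu$ is nonzero. By the first case, $\Delta(y,u)$ or $\Delta(z,u)$ vanishes, so $T(y,z,u)=0$. Hence $\Delta(y,z)\in J=0$. ■
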